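\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bone}{\mathbf{1}}
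\newcommand{\siga}{\sigma_{\alpha}}
\newcommand{\sigb}{\sigma_{\beta}}
\newcommand{\sigg}{\sigma_{\gamma}}
\newcommand{\sige}{\sigma_{e}}

\title{On the block-diagonal approximation of inverse covariance matrices for unbalanced crossed designs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Lyu, Sisson and Welsh on unbalanced two-way crossed random effects models. The theorem says that, as the numbers of rows and columns grow, the inverse covariance matrix of the response is approximated entry by entry by an explicit block-diagonal matrix. The original proof uses Khatri--Rao products, the spectral decomposition of an auxiliary matrix, the Woodbury identity and a Neumann series. We replace all of these by one identity for a column of the error and one application of the Cauchy--Schwarz inequality. The result is an explicit finite-sample bound for every design without empty cells, and it removes the $\varepsilon$ from the exponent in the original rate. The same identity gives a lower bound of matching order.
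\end{abstract}

\section{Introduction}

Crossed random effects arise when each response is classified in two ways, as when subjects answer test items or customers rate products. Likelihood methods and best linear prediction for such data involve the inverse of the covariance matrix $\bV$ of the responses. Observations that share a row or a column are correlated, so $\bV$ cannot be inverted one group at a time.

For equal cell sizes, Searle and Henderson \cite{SH} gave $\bV^{-1}$ in terms of Kronecker products. The problem for unequal cell sizes was raised by Searle and Rudan \cite{SR} and taken up by Wansbeek \cite{W}. More recently, asymptotic theory for likelihood estimators has been developed for balanced designs with interaction \cite{LSW24} and for unbalanced designs without interaction \cite{JWG}. Lyu, Sisson and Welsh \cite{LSW} approximated $\bV^{-1}$ itself for unbalanced designs with interaction, and their approximation is our subject.

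We work with a table of $g$ rows and $h$ columns in which cell $(i,j)$ holds $m_{ij}\ge1$ observations. The model is
\begin{equation}\label{model}
y_{ijk}=\mu(\bx_{ijk})+\alpha_i+\beta_j+\gamma_{ij}+e_{ijk},
\qquad i=1,\ldots,g,\quad j=1,\ldots,h,\quad k=1,\ldots,m_{ij}.
\end{equation}
The row effects $\alpha_i$, column effects $\beta_j$, interactions $\gamma_{ij}$ and errors $e_{ijk}$ are centred and uncorrelated. Their variances are $\siga^2,\sigb^2,\sigg^2\ge0$ and $\sige^2>0$. The regression function $\mu$ has no bearing on $\bV$.

Let $n$ be the number of observations and $m_L$ the smallest cell size. Theorem~3 of \cite{LSW} states that, for bounded variance components and $g,h\to\infty$,
\begin{equation}\label{target}
\bV^{-1}=\frac{1}{\sige^2}\bI_n-\frac{\sigg^2}{\sige^2}
\diag\left[\frac{\bJ_{m_{ij}}}{\sige^2+m_{ij}\sigg^2}\right]
+O\left(\frac{1}{\min(g,h)^{1-\varepsilon}\,m_L^2}\right)
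\end{equation}
in each entry, where $\bJ_m$ is the $m\times m$ matrix of ones and $0\le\varepsilon<1$. It gives $\varepsilon=0$ if the design is balanced or $\sige^2\le2m_L^2\sigg^2$. The proof in \cite{LSW}, which is the only one we know of, first diagonalizes a modified covariance matrix by means of Khatri--Rao products. It then returns to $\bV$ through the Woodbury identity and estimates $\sqrt{\log\min(g,h)}$ terms of a Neumann series. Six lemmas support the calculation.

Our proof starts from the fact that the leading term in \eqref{target} is the exact inverse covariance matrix of $\gamma_{ij}+e_{ijk}$. Each column of the remainder is then a rescaled additive table $a_i+b_j$. A one-line identity bounds the sum of squares of this table by a multiple of its largest absolute entry. An additive table cannot concentrate in one cell, so that entry must be small.

The ingredients come from least squares. The identity is an analogue of the relation $H_{pp}=\sum_qH_{pq}^2$ for a hat matrix \cite{HW}, and the fact about additive tables is the usual bound on leverage in a balanced two-way layout. Replacing each cell weight by the smallest one is the idea of Rayleigh's monotonicity law \cite{DS}. For two-way fixed effects, Jochmans and Weidner \cite{JW} bound variances through the connectivity of the design, and Jing and Mikusheva \cite{JM} control leverage through balanced subpanels. Brown, Mukherjee and Weinstein \cite{BMW} split the covariance matrix of the cell means in the additive model in the way that we split $\bV$. What we add is the use of these ideas to prove \eqref{target}, with explicit bounds on both sides.

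Section~\ref{Sec2} gives the inequality for additive tables and fixes notation. Section~\ref{Sec3} states the results, Section~\ref{Sec4} evaluates the bounds numerically, and Section~\ref{Sec5} discusses their scope. The entire proof of the upper bound is in Appendices~\ref{proofL} and~\ref{proofT}, and it relies on no outside result.

\section{Preliminaries}\label{Sec2}

\subsection{Additive tables}

Call a $g\times h$ table $(f_{ij})$ \emph{additive} if $f_{ij}=a_i+b_j$ for some real numbers $a_i$ and $b_j$. The following lemma is proved in Appendix~\ref{proofL}.

\begin{lemma}\label{lem}
Every additive $g\times h$ table satisfies
\[
\max_{i,j}f_{ij}^2\le\left(\frac1g+\frac1h\right)\sum_{i=1}^g\sum_{j=1}^hf_{ij}^2 .
\]
\end{lemma}

\subsection{Notation}

Vectors of length $n$ are indexed by $(i,j,k)$ in lexicographic order, and $\diag[\,\cdot\,]$ is a block-diagonal matrix with one block for each cell. We write $\bone_m$ for a vector of $m$ ones and $\|\cdot\|_{\max}$ for the largest absolute entry of a vector or matrix. With $m_L=\min m_{ij}$ and $m_U=\max m_{ij}$, put
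\[
\lambda_{ij}=\sige^2+m_{ij}\sigg^2,\qquad
\lambda_L=\sige^2+m_L\sigg^2,\qquad
\lambda_U=\sige^2+m_U\sigg^2 .
\]
Because $m_{ij}/\lambda_{ij}=1/(\sigg^2+\sige^2/m_{ij})$, we have
\begin{equation}\label{weights}
\lambda_{ij}\ge\lambda_L
\qquad\text{and}\qquad
\frac{m_L}{\lambda_L}\le\frac{m_{ij}}{\lambda_{ij}}\le\frac{m_U}{\lambda_U}.
\end{equation}

\subsection{Matrix form}

Let $\bZ_1$ and $\bZ_2$ be the $n\times g$ and $n\times h$ indicator matrices of the rows and columns, so that $(\bZ_1\ba+\bZ_2\bb)_{ijk}=a_i+b_j$. Under \eqref{model},
\[
\bV=\bA+\bB,\qquad
\bA=\diag[\sige^2\bI_{m_{ij}}+\sigg^2\bJ_{m_{ij}}],\qquad
\bB=\siga^2\bZ_1\bZ_1^\top+\sigb^2\bZ_2\bZ_2^\top .
\]
The matrix $\bA$ is positive definite and $\bB$ is positive semidefinite. Since $\bJ_m^2=m\bJ_m$, multiplying blocks verifies that
\begin{equation}\label{Ainv}
\bA^{-1}=\frac{1}{\sige^2}\bI_n-\frac{\sigg^2}{\sige^2}\diag\left[\frac{\bJ_{m_{ij}}}{\lambda_{ij}}\right],
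\end{equation}
which is the leading term in \eqref{target}. If a vector is constant within cells, then $\bA$ multiplies its entries in cell $(i,j)$ by $\lambda_{ij}$, and $\bA^{-1}$ divides them by $\lambda_{ij}$.

\section{Inverse Covariance Matrix}\label{Sec3}

\subsection{Block-diagonal approximation}

Our main result holds for all $g$ and $h$ and for any degree of unbalance. It is proved in Appendix~\ref{proofT}.

\begin{theorem}\label{main}
For all cell sizes $m_{ij}\ge1$ and all $\siga^2,\sigb^2,\sigg^2\ge0$ and $\sige^2>0$,
\begin{equation}\label{upper}
\|\bV^{-1}-\bA^{-1}\|_{\max}\le\left(\frac1g+\frac1h\right)\frac{1}{m_L(\sige^2+m_L\sigg^2)} .
\end{equation}
\end{theorem}

The denominator equals $m_L^2(\sigg^2+\sige^2/m_L)$, so the asymptotic statement follows at once from \eqref{Ainv}.

\begin{corollary}\label{cor}
Suppose that $\sigg^2+\sige^2/m_L\ge c$ for a constant $c>0$. Then \eqref{target} holds with $\varepsilon=0$, and every entry of the remainder has absolute value at most $2/\{c\min(g,h)\,m_L^2\}$.
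\end{corollary}

Three remarks describe the reach of these results.
\begin{enumerate}
\item Multiplying all four variance components by $t$ divides the remainder by $t$. The hypothesis of bounded variance components in \cite{LSW} must therefore mean that they are fixed, or bounded away from zero as well as from infinity. For the model with interaction, Corollary~\ref{cor} contains Theorem~3 of \cite{LSW}, whether $m_L$ is finite or diverges. It requires nothing of $m_U$, $g/h$, $\siga^2$ or $\sigb^2$.

\item For the model without interaction, $\sigg^2=0$, Corollary~\ref{cor} applies when $m_L$ is bounded. When $m_L\to\infty$, Theorem~\ref{main} gives the rate $1/\{\min(g,h)\,m_L\}$, and we show below that \eqref{target} can fail.

\item The proof extends to $K$ crossed factors with $g_1,\ldots,g_K$ levels and no empty cells. Let $\gamma$ be the interaction of all $K$ factors, and let $\bB$ collect the main effects and lower interactions. The cell values of a vector $\bB\bv$ form a table $\bbf$ that is a sum of tables, each free of at least one index. Hence $\bbf$ is fixed by the orthogonal projection $\bP=\bI-\bigotimes_s(\bI_{g_s}-\bJ_{g_s}/g_s)$. For a coordinate vector $\bw$, we get $(\bw^\top\bbf)^2\le(\bw^\top\bP\bw)\,\bbf^\top\bbf$, where $\bw^\top\bP\bw=1-\prod_s(1-1/g_s)\le\sum_s1/g_s$. Using this in place of Lemma~\ref{lem} gives \eqref{upper} with $\sum_s1/g_s$ in place of $1/g+1/h$.
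\end{enumerate}

The next theorem, proved in Appendix~\ref{proofLower}, shows that the rate cannot be improved.

\begin{theorem}\label{lower}
If $\siga^2,\sigb^2>0$, then for all cell sizes $m_{ij}\ge1$,
\[
\|\bV^{-1}-\bA^{-1}\|_{\max}\ge
\frac{1}{\lambda_L^2\,\min\left(\siga^{-2}+hm_U/\lambda_U,\ \sigb^{-2}+gm_U/\lambda_U\right)} .
\]
\end{theorem}

For fixed positive variance components, $m_U/\lambda_U\le1/\sigg^2$ and $\lambda_L\le m_L(\sige^2+\sigg^2)$. The largest error therefore has exact order $1/\{\min(g,h)\,m_L^2\}$ along every sequence of designs. If the cells have a fixed common size, $h\to\infty$ and $g/h\to\infty$, then the ratio of the two bounds tends to one, so the constant in \eqref{upper} is also best possible. Finally, take $\sigg^2=0$, the other variances equal to one, and $g=h=m_{ij}=m$. The lower bound is then $1/(1+m^2)$, which is not $O(m^{-3+\varepsilon})$ for any $\varepsilon<1$. This is the failure mentioned in the second remark.

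\subsection{The modified covariance matrix}

The results above do not use the modified covariance matrix of \cite{LSW}. For completeness, we note that its spectral decomposition and the expansion for mild unbalance \cite[Theorem~1, Corollary~2 and Theorem~4]{LSW} also have short proofs, given in Appendix~\ref{proofMod}. Put
\[
\bN=\diag[m_{ij}\bI_{m_{ij}}],\qquad
\bT=\diag[m_{ij}^{-1/2}\bone_{m_{ij}}],\qquad
\bE=\sige^2(\bI_n-\bN/m_U),
\]
so that $\bT$ is $n\times gh$ and the modified matrix is $\check\bV=\bV-\bE$. Let $\bP_a^{(1)}=\bJ_a/a$, $\bP_a^{(0)}=\bI_a-\bJ_a/a$ and $\Delta=1-m_L/m_U$.

\begin{proposition}\label{mod}
The matrix $m_U\bN^{-1/2}\check\bV\bN^{-1/2}$ has the spectral decomposition
\begin{equation}\label{spectral}
\sige^2(\bI_n-\bT\bT^\top)+\sum_{s,t\in\{0,1\}}
(\lambda_U+t\,hm_U\siga^2+s\,gm_U\sigb^2)\,\bT(\bP_g^{(s)}\otimes\bP_h^{(t)})\bT^\top ,
\end{equation}
and is inverted by taking reciprocals of the five coefficients. Moreover, for $q=0,1,\ldots$,
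\begin{equation}\label{series}
\Bigl\|\bV^{-1}-\sum_{l=0}^q(-\check\bV^{-1}\bE)^l\,\check\bV^{-1}\Bigr\|_{\max}
\le\frac{1}{\sige^2}\left(\frac{\Delta}{1-\Delta}\right)^{q+1}.
\end{equation}
\end{proposition}

\section{Numerical Results}\label{Sec4}

Since the bounds are explicit, they can be evaluated without simulation. We take the variance components $(\siga^2,\sigb^2,\sigg^2,\sige^2)=(5,7,3,4)$ and the range of cell sizes $m_L=1$, $m_U=15$ from the first experiment in \cite{LSW}. Theorems~\ref{main} and~\ref{lower} give
\[
\frac{1}{\min(9.8+15h,\ 7+15g)}\le\|\bV^{-1}-\bA^{-1}\|_{\max}\le\frac17\left(\frac1g+\frac1h\right).
\]
For the grids in Table~\ref{tab}, this determines the largest error to within a factor of five, however the cell sizes are arranged.

\begin{table}[ht]
\centering
\caption{Bounds on $10^3\,\|\bV^{-1}-\bA^{-1}\|_{\max}$, rounded outwards.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
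\toprule
$(g,h)$ & $(10,15)$ & $(20,25)$ & $(50,45)$ & $(70,75)$ & $(100,95)$\\
\midrule
Lower bound & 6.36 & 3.25 & 1.46 & 0.94 & 0.69\\
Upper bound & 23.81 & 12.86 & 6.04 & 3.95 & 2.94\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{Sec5}

The proof of Theorem~\ref{main} uses only two properties of $\bB$: it is positive semidefinite, and its columns are additive. The bound therefore remains valid when the row and column effects have unequal variances or are correlated with one another. The assumption that no cell is empty, which is also made in \cite{LSW}, enters through Lemma~\ref{lem}. A sparse design would need a version of that lemma in which the sum runs over the occupied cells, with a constant that depends on how well they connect the rows and columns.

An entrywise bound does not by itself justify replacing $\bV^{-1}$ by $\bA^{-1}$ in a quadratic form. For example, let $\bz$ be a column of $\bZ_1$ and suppose $\siga^2>0$. Then $\bz^\top\bA^{-1}\bz\ge hm_L/\lambda_L$, which diverges with $h$. In contrast,
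$\bz^\top\bV^{-1}\bz=(\bV^{-1}\bz)^\top\bV(\bV^{-1}\bz)\ge\siga^2(\bz^\top\bV^{-1}\bz)^2$, so $\bz^\top\bV^{-1}\bz\le\siga^{-2}$. Applications to likelihood inference need to treat such row and column directions separately.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}\label{proofL}

\begin{proof}
Write $f_{ij}=a_i+b_j$. After moving a constant from the $b_j$ to the $a_i$, we may assume that $\sum_jb_j=0$. The cross term then vanishes, so $\sum_{s,t}f_{st}^2=h\sum_sa_s^2+g\sum_tb_t^2$. By the Cauchy--Schwarz inequality,
\[
(a_i+b_j)^2\le\left(\frac1h+\frac1g\right)(ha_i^2+gb_j^2)\le\left(\frac1h+\frac1g\right)\sum_{s,t}f_{st}^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{proofT}

\begin{proof}
Let $\bu$ be a coordinate vector, and put $\bv=\bV^{-1}\bu$ and $\br=\bA^{-1}\bu-\bv$. Thus $\br$ is an arbitrary column of $\bA^{-1}-\bV^{-1}$. From $\bA(\br+\bv)=\bu=(\bA+\bB)\bv$ we get $\bA\br=\bB\bv$, and hence
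\begin{equation}\label{key}
\br^\top\bu=\br^\top\bA\br+\bv^\top\bB\bv\ge\br^\top\bA\br .
\end{equation}
The vector $\bA\br=\bB\bv$ has the form $\bZ_1\ba+\bZ_2\bb$, so its entries in cell $(i,j)$ all equal $f_{ij}=a_i+b_j$. Therefore $r_{ijk}=f_{ij}/\lambda_{ij}$. With $F=\max_{i,j}|f_{ij}|$, Lemma~\ref{lem}, \eqref{weights} and \eqref{key} give
\[
\frac{m_L}{\lambda_L}\cdot\frac{F^2}{1/g+1/h}
\le\sum_{i,j}\frac{m_{ij}}{\lambda_{ij}}f_{ij}^2
=\br^\top\bA\br
\le\br^\top\bu
\le\|\br\|_{\max}
\le\frac{F}{\lambda_L}.
\]
Comparing the two ends shows that $F\le(1/g+1/h)/m_L$. The last inequality then gives $\|\br\|_{\max}\le(1/g+1/h)/(m_L\lambda_L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{proofLower}

\begin{proof}
Keep the notation of Appendix~\ref{proofT}. Let $\bu$ select an observation in a cell $(i,j)$ of size $m_L$, and let $\bz$ be the $i$th column of $\bZ_1$. Then
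\[
\bz^\top\br+\bz^\top\bv=\bz^\top\bA^{-1}\bu=\frac1{\lambda_L},
\qquad
\bz^\top\bA^{-1}\bz=\sum_{t=1}^h\frac{m_{it}}{\lambda_{it}}\le\frac{hm_U}{\lambda_U}.
\]
The Cauchy--Schwarz inequality gives $(\bz^\top\br)^2\le(hm_U/\lambda_U)\,\br^\top\bA\br$, and the definition of $\bB$ gives $(\bz^\top\bv)^2\le\siga^{-2}\,\bv^\top\bB\bv$. A second application of the inequality, followed by \eqref{key}, yields
\[
\frac{1}{\lambda_L^2}\le\left(\frac{hm_U}{\lambda_U}+\frac1{\siga^2}\right)(\br^\top\bA\br+\bv^\top\bB\bv)
=\left(\frac{hm_U}{\lambda_U}+\frac1{\siga^2}\right)\br^\top\bu .
\]
Taking $\bz$ to be the $j$th column of $\bZ_2$ gives the same inequality with $g$ and $\sigb^2$ in place of $h$ and $\siga^2$. Since $\br^\top\bu$ is an entry of $\bA^{-1}-\bV^{-1}$, the theorem follows.
\end{proof}

\subsection{Proof of Proposition~\ref{mod}}\label{proofMod}

\begin{proof}
The $gh$ variables $\alpha_i+\beta_j+\gamma_{ij}$ have covariance matrix $\bS=\sigg^2\bI_{gh}+\siga^2\bI_g\otimes\bJ_h+\sigb^2\bJ_g\otimes\bI_h$, and $\bN^{1/2}\bT$ is the indicator matrix of the cells. Hence
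\begin{equation}\label{Vcheck}
\check\bV=\bN^{1/2}\left(\frac{\sige^2}{m_U}\bI_n+\bT\bS\bT^\top\right)\bN^{1/2}.
\end{equation}
As in the balanced case \cite{SH}, the four matrices $\bP_g^{(s)}\otimes\bP_h^{(t)}$ are mutually orthogonal projections with sum $\bI_{gh}$. Because $\bJ_a\bP_a^{(s)}=sa\bP_a^{(s)}$, the matrix $\bS$ acts on their ranges as multiplication by $\sigg^2+t\,h\siga^2+s\,g\sigb^2$. Since $\bT^\top\bT=\bI_{gh}$, this proves \eqref{spectral}.

For \eqref{series}, iterate $\bV^{-1}=\check\bV^{-1}-\check\bV^{-1}\bE\bV^{-1}$, as in \cite{LSW}, to obtain the remainder $(-\check\bV^{-1}\bE)^{q+1}\bV^{-1}$. In the spectral norm, $\|\bE\|=\sige^2\Delta$ and $\|\bV^{-1}\|\le1/\sige^2$, while \eqref{Vcheck} gives $\|\check\bV^{-1}\|\le1/\{\sige^2(1-\Delta)\}$. This norm is submultiplicative and bounds every entry, so \eqref{series} follows.
\end{proof}

\end{document}
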